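# What Does It Cost When a Reasoning Trace Changes Its Mind?

Claude

*Autonomous unpublished manuscript*

# Minimax Regret on Fine Compute Ladders

## Abstract

A reasoning trace can be cut after any token, so an allocator that scores prefixes can refine its ladder of budgets without generating anything more. We ask whether this refinement is also statistically free. For shuffled queries it is. For queries in arbitrary order, the answer depends on $r$, the expected number of times a single trace goes from a correct answer to a wrong one. With accuracy affine in $p$ query features, we determine the minimax regret up to logarithms for every horizon $T$, ladder size and $r$, and every fixed $p$. On a fine ladder it is $\sqrt T+r^{(p+1)/(5p)}T^{3/5}$ for $r\le1$. For $r>1$ it is $T^{3/5}$ with one feature and $\min\{r^{1/5}T^{3/5},T^{2/3}\}$ with two or more. Thus any fixed positive reversal rate moves the exponent from $1/2$ to exactly $3/5$, even when truncation is unbiased and mean accuracy increases with the budget.

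## 1 Introduction

Scoring the prefixes of one rollout gives feedback at every smaller budget (Liao et al., 2025; Qi et al., 2025). Anonymous (2026), the source of our model, studies this feedback for online allocation with a separate linear quality model at each rung. At zero bias, its Theorem 8 states a $\sqrt T$ bound free of the number of rungs $K$, for i.i.d. and diverse queries. Its Remark 15 leaves open whether nesting makes the $\sqrt K$ in its other bound unnecessary.

That paper also observes that the rungs are dependent views of one trace, and that some problems go from correct to wrong as the budget grows. Neither observation enters its regret bound. Together they suggest a question: **does the cost of a fine ladder depend on how often a trace changes its verdict?**

Such changes do occur within a trace (Caldarella et al., 2026). In one experiment of Zhou et al. (2026), 3.4% of chains were correct early and wrong at the end. We show that they govern the minimax rate once queries may arrive in any order, for example from easy to hard.

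**Contributions.**

1. **The minimax rate** (§4). Theorem 1 gives matching bounds jointly in $T$, $K$ and $r$. At a fixed reversal rate, $\sqrt{KT}$ is optimal up to $K\approx T^{1/5}$, and further rungs cost only logarithms.
2. **Allocators that attain it** (§5, Appendices A and B). They need no diversity assumption and tolerate adaptively chosen queries.
3. **Hard instances in fixed dimension** (Appendix C). One feature and a sorted stream already force $T^{3/5}$.

**What is not claimed.** We assume faithful truncation and do not address its bias. Proposition 2, on shuffled streams, is included only as a baseline.

## 2 Related Work

**One-sided feedback with contexts.** Without contexts the ladder has regret $\widetilde\Theta(\sqrt T)$ (Alon et al., 2015). The closest work is Han et al. (2020). With $M$ tabular contexts and cross-learning, they prove the rate $\min\{\sqrt{MT},\sqrt{KT},T^{2/3}\}$ under adversarial order. They also recover $\sqrt T$ for first-price auctions by estimating one distribution function interval by interval. Wen et al. (2024) extend the tabular lower bound to general graphs.

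We borrow interval splitting, and the device of ordering contexts so that earlier play does not reveal later arms. Our case $r=0$ is an analogue of the auction result with a context-dependent distribution function. The tabular lower bounds need a growing number of unrelated contexts, whereas ours keep the dimension fixed.

**Structured rewards.** Zhang et al. (2023) reduce contextual graph bandits to online regression. With $K$ separate affine models their bound is $\widetilde O(\sqrt{KT})$, and forced exploration at the top rung gives $\widetilde O(T^{2/3})$. The smaller of these is the best earlier guarantee we know for our setting. Cesa-Bianchi et al. (2017) use chaining under one-sided feedback for Lipschitz policies. Zuo (2026) studies losses of bounded variation over ordered experts with two-point feedback. We know of no earlier rate in terms of reversals.

**Tools.** Lemma 3 is the eluder argument of Russo & Van Roy (2013), with the determinant potential of Abbasi-Yadkori et al. (2011). The partition in Appendix B.3 is a form of Dudley's (1974) approximation of convex sets. The lower bounds use Assouad's (1983a) method, and one construction is in the spirit of his snowflake embedding (1983b).

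## 3 Setup

**Ladder and feedback.** There are $K$ rungs with known costs $0\le c_1<\dots<c_K\le1$. A query has features $x\in[0,1]^p$. Its *trace* is a vector $Y\in\{0,1\}^K$ with unknown law $P_x$, where $Y(k)$ is the score of the prefix at rung $k$.

In round $t$ the allocator sees $x_t$ and chooses $k_t$. A fresh trace $Y_t\sim P_{x_t}$ is drawn, and $Y_t(1),\dots,Y_t(k_t)$ are revealed. The query $x_t$ may depend on the past.

**Utility.** Let $q_k(x)=\mathbb E_xY(k)$ and $u_k=q_k-c_k$. Regret is
$$R_T=\sum_{t\le T}\Big(\max_ku_k(x_t)-u_{k_t}(x_t)\Big).$$

**What is assumed.** Each $q_k$ is affine on $[0,1]^p$. A *reversal* is an index $k$ with $Y(k)=1$ and $Y(k+1)=0$. For every $x$, the expected number of reversals is at most a known $r\ge0$. Nothing else is assumed about $P_x$, and $r\ge K/2$ is no restriction.

Let $R_p^\star(T,K,r)$ be the minimax expected regret, maximized over ladders with at most $K$ rungs.

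**Notation.** Put $r_-=\min\{r,1\}$, $r_+=\max\{r,1\}$ and $\omega=r_-^{1/p}$. For functions, $\|\cdot\|$ is the supremum norm on the cube. The symbols $\lesssim$ and $\widetilde O$ hide factors polynomial in $p$ and $\log(KT)$.

## 4 How Much Does a Reversal Cost?

**Theorem 1.** *Fix $p\ge1$. For all $T\ge4$, $K\ge2$ and $r\ge0$,*
$$R_p^\star(T,K,r)=\widetilde\Theta\Big(\sqrt T+\min\big\{\sqrt{r_-KT},\ \Phi\big\}\Big),$$
*where*
$$\Phi=\begin{cases}r^{(p+1)/(5p)}\,T^{3/5},&r\le1,\\ T^{3/5},&r>1,\ p=1,\\ \min\{r^{1/5}T^{3/5},\,T^{2/3}\},&r>1,\ p\ge2.\end{cases}$$
*The upper bound hides a polynomial in $p$ and $\log(KT)$. The lower bound hides a constant depending on $p$ and a power of $\log T$. It holds for a fixed query sequence announced in advance. For $r\le1$ it holds with $q_1(x)<\dots<q_K(x)$ for every $x$.*

Table 1: Minimax regret on a fine ladder ($K\ge\sqrt T$), up to logarithms.

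| Reversals per trace | $p=1$ | $p\ge2$ |
|---|---|---|
| at most $T^{-p/(2p+2)}$ | $T^{1/2}$ | $T^{1/2}$ |
| a positive constant | $T^{3/5}$ | $T^{3/5}$ |
| unrestricted | $T^{3/5}$ | $T^{2/3}$ |

**Monotone traces help, but monotone means do not.** Traces that never abandon a correct answer allow $\sqrt T$ regret in any order. For $r\le1$, assuming that mean accuracy increases with the budget leaves the minimax rate unchanged.

**The loss comes from the order.** The next result applies in particular to a random permutation of any fixed list of queries.

**Proposition 2.** *If $(x_1,\dots,x_T)$ is drawn in advance and is exchangeable, some allocator has $\mathbb ER_T\lesssim\sqrt T$ for every $r$.*

## 5 Where the Exponents Come From

This section is intuition. The proofs are in the appendices.

**Learning on arrival or in advance.** Take $r=1$ and split time into $M$ phases. Each phase must decide between two adjacent rungs, higher than those of earlier phases, whose utilities differ by $\varepsilon=\sqrt{M/T}$. Deciding on arrival costs $\sqrt{MT}$ in total.

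Alternatively, the allocator can run long traces early. A trace has $O(1)$ expected verdict changes to spread over $M$ pairs, so a typical pair's score difference has variance about $1/M$. Hence $1/(M\varepsilon^2)=T/M^2$ long runs settle most pairs. The two costs meet at $M=T^{1/5}$, where both equal $T^{3/5}$.

**Why the dimension appears.** For small $r$ the allocator can afford to explore separately in $1/r$ cells of feature space, each of side about $r^{1/p}$. It then needs only the highest rung that might be optimal somewhere in the current cell. This lowers the price of exploration by the factor $r^{1/p}$.

**Why one feature is special.** With one feature the optimal utility is a convex curve, which $O(\eta^{-1/2})$ pieces approximate to accuracy $\eta$. Resolving one piece costs about $1/\eta$, however noisy the traces are. Balancing $\eta^{-3/2}$ against $\eta T$ gives $T^{3/5}$.

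## 6 Limitations

**Model.** The upper bounds need faithful truncation, a known bound $r$, and affine accuracy on the whole cube. The lower bounds remain valid in any larger class that permits bias. Budgets are chosen before generation begins.

**Scope.** The rates are worst-case over costs and query order, and we report no experiments. With five rungs, as in the source paper, the rate is $\sqrt T$. Logarithms and the dependence on $p$ are not optimized, and we make no claim of computational efficiency.

## 7 Conclusion

Refining a compute ladder costs only logarithmic factors when queries are shuffled or reversals are sufficiently rare. Otherwise it has a polynomial worst-case price, which Theorem 1 determines. That price depends on the joint law of the prefix scores, so an accuracy-versus-budget curve does not reveal it.

## A Estimation from Dependent Prefixes

### A.1 Pairs of rungs

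For a pair $I=(a,b)$ with $a<b$, define
$$D^I=Y(b)-Y(a),\qquad\Delta^I=q_b-q_a,\qquad\mu^I(x)=\mathbb E_x|D^I|,\qquad\pi^I(x)=P_x(D^I=-1).$$
Round $t$ *observes* $I$ if $k_t\ge b$. The event $D^I=-1$ requires a reversal between $a$ and $b$, so
$$\mu^I=\Delta^I+2\pi^I\le\Delta^I+2r_-.\tag{1}$$
For any family of pairs with disjoint interiors,
$$\sum_I\pi^I(x)\le r,\qquad\sum_I\|\Delta^I\|\le(2p+1)(1+2r)\lesssim r_+.\tag{2}$$
To see the second bound, note that a trace with $j$ reversals changes value at most $2j+1$ times. Hence $\sum_I|\Delta^I(x)|\le1+2r$ at each $x$. Now use $\|f\|\le(p+1)|f(0)|+\sum_i|f(\mathbf e_i)|$ for affine $f$.

### A.2 Coverage

Let $\Gamma=\lceil(p+1)\log_2(1+2T^3)\rceil$ and $\kappa=\sqrt\Gamma$. A list of queries *$n$-covers* $x$ if the following holds for every affine $e$ with $\|e\|\le2$ and every $\eta\ge4/T$: whenever $|e(x)|>\kappa\eta$, at least $n$ entries of the list have $|e|>\eta$. Enlarging the list preserves coverage. We identify a set of rounds with its list of queries.

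**Lemma 3.** *A sequence of at most $T$ queries, none of which is $n$-covered by its predecessors, has length at most $n\Gamma$.*

*Proof.* Keep $n$ bins. Each query has a witness $(e,\eta)$ to its non-coverage. Place the query in a bin whose current entries all have $|e|\le\eta$; such a bin exists.

Suppose a bin receives $\Gamma$ entries. Put $\phi(x)=(1,x)$, and let $A=(2T^2)^{-1}\mathrm{Id}+\sum\phi\phi^\top$, summed over the bin's entries so far. The coefficient vector $\theta$ of a witness has $\|\theta\|_2^2\le20$. At each of the first $\Gamma$ insertions we therefore have $\theta^\top A\theta\le\Gamma\eta^2<e(x)^2$.

By Cauchy–Schwarz, $\phi(x)^\top A^{-1}\phi(x)>1$, so the insertion more than doubles $\det A$. But the trace bounds the total growth of $\det A$ by $(1+2T^3)^{p+1}\le2^\Gamma$, a contradiction. ∎

### A.3 Confidence sets

A *model* is a vector $q'$ of affine maps $[0,1]^p\to[0,1]$ with $\Delta'^I\ge-2r_-$ for every pair. Primes mark quantities computed from $q'$. The truth is a model by (1). The *error* of $q'$ on $I$ is $e=\Delta'^I-\Delta^I$.

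An allocator keeps at most $K+T$ *base sets* of rounds, one of which contains all rounds. Membership of round $s$ is decided before $Y_s$ is drawn.

Fix a finite set $\mathcal V$ of affine functions that contains the constant $1$ and approximates every affine $f$ with $\|f\|\le4$ to within $1/T$. Rounding coefficients gives $\log|\mathcal V|\lesssim1$.

A *test* consists of a pair $I$, a base set and some $v\in\mathcal V$. Its sample $S$ at time $t$ is the set of rounds $s<t$ in the base set that observe $I$ and have $v(x_s)>0$. Put
$$L=\log(4T^2\cdot\#\text{tests}),\qquad\operatorname{rad}(W)=3\sqrt{LW}+2L.$$
Let $\mathcal M_t$ be the set of models that satisfy, for all tests at all times up to $t$,
$$\Big|\sum_{s\in S}\big(D_s^I-\Delta'^I(x_s)\big)\Big|\le\operatorname{rad}\Big(2\sum_{s\in S}|D^I_s|+4L\Big).$$
These sets decrease with $t$. If one is empty, the allocator plays rung 1.

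**Lemma 4.** *With probability at least $1-1/T$, for every $t$ we have $q\in\mathcal M_t$, and every $q'\in\mathcal M_t$ satisfies, on every test,*
$$\Big|\sum_{s\in S}e(x_s)\Big|\lesssim\Big(\sum_{s\in S}\mu^I(x_s)\Big)^{1/2}+1.\tag{3}$$

*Proof.* Let $W=\sum_S\mu^I(x_s)$, and let $\xi_s$ be $D^I_s$ or $|D^I_s|$. Since $\exp(y)\le1+y+y^2$ on $[-1,1]$, the process $\exp\big(\pm\lambda\sum_S(\xi_s-\mathbb E_{x_s}\xi_s)-\lambda^2W\big)$ is a supermartingale for $0<\lambda\le1$.

By Ville's inequality and a union bound, with the stated probability,
$$\Big|\sum_S(\xi_s-\mathbb E_{x_s}\xi_s)\Big|\le\lambda W+L/\lambda$$
for all tests, times and powers of two $\lambda\in[1/T,1]$. The best such $\lambda$ gives at most $\operatorname{rad}(W)$. Taking $\xi=|D|$ and $\lambda=1/2$ gives
$$W\le2\sum_S|D^I_s|+4L\le3W+8L.$$
So the truth passes every test, and the left side of (3) is at most $2\operatorname{rad}(3W+8L)$. ∎

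The upper bounds are proved on this event. Its complement adds at most 2 to the expected regret.

**Lemma 5.** *Let $e$ be the error of some $q'\in\mathcal M_t$ on $I$, and let $4/T\le\eta\le2$. Let $S_0$ be the rounds before $t$ in one base set that observe $I$. Suppose $N$ of them have $|e(x_s)|>\eta$. Then:*

*(i) $N\eta\lesssim\big(\sum_{S_0}\mu^I(x_s)\big)^{1/2}+1$;*

*(ii) if $\|\mu^I\|\le\sigma^2$, then $N\lesssim\sigma^2/\eta^2+1/\eta$.*

*In particular, if $S_0$ $n$-covers $x$, then $|e(x)|\lesssim n^{-1/2}$.*

*Proof.* Choose $v\in\mathcal V$ within $\eta/4$ of $e-3\eta/4$. Then $e>\eta$ implies $v>0$, which implies $e>\eta/2$. For the sample $S\subseteq S_0$ of this test, (3) gives
$$|S|\eta\lesssim\Big(\sum_S\mu^I(x_s)\Big)^{1/2}+1.$$
Bound the sum by the sum over $S_0$ for (i), and by $\sigma^2|S|$ for (ii). Repeat with $-e$. The last claim follows from (ii) with $\sigma=1$. ∎

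**Lemma 6.** *Let $\mathcal T$ be any set of rounds, possibly chosen in hindsight. For $t\in\mathcal T$, let $e_t$ be the error of a model in $\mathcal M_t$ on a pair $I_t$. Suppose that $\|\mu^{I_t}\|\le\sigma^2$ and that all earlier rounds of $\mathcal T$ observe $I_t$. Then, for $0<\eta\le2$,*
$$\#\{t\in\mathcal T:|e_t(x_t)|>\eta\}\lesssim\frac{\sigma^2}{\eta^2}+\frac1\eta,\qquad\sum_{t\in\mathcal T}|e_t(x_t)|\lesssim\sigma\sqrt{|\mathcal T|}+1.$$

*Proof.* The count is trivial if $\eta<4\kappa/T$. Otherwise let $n$ be the least integer exceeding the bound of Lemma 5(ii) at $\eta/\kappa$, for the base set of all rounds. No counted round is $n$-covered by the earlier counted rounds, so Lemma 3 applies. For the sum, integrate over $\eta$ the smaller of this count and $|\mathcal T|$. ∎

## B Proofs of the Upper Bounds

Let $b_t$ be the highest rung that is optimal at $x_t$ under some model in $\mathcal M_t$, and fix such a model. Let $k_t^\star$ be a truly optimal rung. Then $k_t^\star\le b_t$, and the regret of $b_t$ is at most this model's error on $(k_t^\star,b_t)$ at $x_t$. A pair with equal endpoints has error zero.

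### B.1 Errors between anchors

Fix $M$ rungs, called *anchors*, possibly in hindsight. Let $a(k)$ be the highest anchor at or below $k$; rung 1 is always an anchor. We claim that the absolute errors on $(a(k_t^\star),a(b_t))$ at $x_t$ sum to
$$\widetilde O\Big(\sqrt{(1+r_-M)T}+M\Big).\tag{4}$$

Number the anchors and split each such pair into $O(\log 2M)$ dyadic pairs of anchors. There are $O(M)$ dyadic pairs, forming $O(\log2M)$ families with disjoint interiors. By (1), (2) and $\mu^I\le1$, they satisfy $\sum_I\|\mu^I\|\lesssim1+r_-M$.

Provided $k_t\ge b_t$, each dyadic pair is observed in every round that uses it. Apply Lemma 6 to each pair and sum by Cauchy–Schwarz to get (4).

Making every rung an anchor shows that always playing $b_t$ gives
$$R_T\lesssim\sqrt T+\sqrt{r_-KT}+K.\tag{5}$$

### B.2 The probing allocator

Assume $T^{-1/2}\le r\omega\le T^{1/3}$, and set
$$B=(r\omega)^{1/5}T^{3/5},\qquad n=\lceil B/\omega\rceil,\qquad V=(nB/T)^2.$$
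In this range,
$$\sqrt{r_+T}\le B\le r_-T,\qquad \frac1{\omega r_-}\le\sqrt T,\qquad V\ge1.\tag{6}$$
We prove $R_T\lesssim B$.

**Cells.** Cut each coordinate into $\lfloor1/\omega\rfloor$ intervals of equal length in the variable $\log\frac{z+1/T}{1-z+1/T}$. This gives at most $1/r_-$ cells. Within a cell, each of $x_i+1/T$ and $1-x_i+1/T$ varies by a factor of at most $\exp(\zeta)$, where $\zeta=4\omega\log(T+1)$.

For any model and pair, $\Delta'^I+2r_-$ is nonnegative on the cube, and its slopes have total absolute value at most 2. Hence
$$f'=\Delta'^I+2r_-+2/T\tag{7}$$
is a nonnegative combination of $1$, the $x_i+1/T$ and the $1-x_i+1/T$. So $f'$ also varies by a factor of at most $\exp(\zeta)$ within a cell.

**Rule.** Let $h_t\ge b_t$ be the highest rung that is optimal somewhere in the cell of $x_t$ under some model in $\mathcal M_t$.

- If the earlier probes $s$ with $k_s\ge b_t$ $n$-cover $x_t$, play $b_t$.
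- Otherwise call round $t$ a *probe* and play $h_t$.

The base sets are all rounds, the probes of each cell, and sets $S_1,\dots,S_K$. A probe $s$ joins $S_j$ if $k_s\ge j$ and the earlier members of $S_j$ do not $n$-cover $x_s$. Lemma 3 gives $|S_j|\le n\Gamma$.

*Step 1: counting probes.* Within a cell, $h_t$ never increases. Every earlier probe in the cell of $x_t$ therefore reached $h_t$, and hence $b_t$. By Lemma 3 each cell has at most $n\Gamma$ probes, so there are at most $n\Gamma/r_-$ in all.

Likewise, for each $j$, no probe with $b_t<j\le h_t$ is $n$-covered by the earlier such probes. There are thus at most $n\Gamma$ of them. Weighting by $c_j-c_{j-1}$ and summing over $j$ gives
$$\sum_{\text{probes}}(c_{h_t}-c_{b_t})\le n\Gamma.\tag{8}$$

*Step 2: the extra cost of probing.* Take a probe with $b_t<h_t$ and with $m\ge1$ earlier probes in its cell. All of these observe $I=(b_t,h_t)$. Choose $q'\in\mathcal M_t$ that makes $h_t$ optimal somewhere in the cell. Define $f'$ by (7), define $f$ likewise from the truth, and put
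$$C_t=c_{h_t}-c_{b_t}+2r_-+2/T.$$
Then $f'\ge C_t$ somewhere in the cell. With bars denoting averages over the $m$ probes, it follows that $\bar f'\ge\exp(-\zeta)C_t$.

Since $\mu^I\le f$, inequality (3) and AM–GM give
$$\bar f'\le\bar f+\widetilde O\Big(\sqrt{\bar f/m}+1/m\Big)\le(1+\omega)\bar f+\widetilde O\Big(\frac1{\omega m}\Big).$$
Also $f(x_t)\ge\exp(-\zeta)\bar f$. Combining these bounds,
$$u_{b_t}(x_t)-u_{h_t}(x_t)=C_t-f(x_t)\le(2\zeta+\omega)C_t+\widetilde O\Big(\frac1{\omega m}\Big).$$
The first probe in each cell costs at most 2. By Step 1 and (6), the total extra cost is $\lesssim\omega n+1/(\omega r_-)\lesssim B$. It remains to bound the regret of the rungs $b_t$.

*Step 3: choosing anchors in hindsight.* Start at rung 1. After an anchor $a$, let the next anchor be the least $k>a$ such that
$$\|\Delta^{(a,k)}\|>r_-\qquad\text{or}\qquad\sum_{s\in S_k}\mu^{(a,k)}(x_s)>V.$$
By (1), the sum is at most
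$$n\Gamma\|\Delta^{(a,k)}\|+2\sum_{\text{probes}}\pi^{(a,k)}(x_s).$$
By (2) and Step 1, these bounds total $\widetilde O(nr_+)$ over consecutive anchors. The number of anchors is therefore
$$M\lesssim\frac{r_+}{r_-}+\frac{nr_+}{V}\lesssim\frac{B^2}{r_-T}\le B.$$
Here we used (6) and $nr_+/V\le r_+\omega T^2/B^3=B^2/(r_-T)$. So (4) is $\lesssim B$.

Errors add along the ladder. What remains is the error on the *end pairs* $I=(a(k),k)$ for $k\in\{k_t^\star,b_t\}$. By construction and (1), these satisfy
$$\|\mu^I\|\le3r_-,\qquad\sum_{s\in S_k}\mu^I(x_s)\le V.$$

*Step 4: end pairs in probes.* Every earlier probe in the same cell observes them. Apply Lemma 6 in each cell, once for each end, with $\sigma^2=3r_-$. There are at most $1/r_-$ cells, so Cauchy–Schwarz bounds the total by $\widetilde O(\sqrt T+1/r_-)\lesssim B$.

*Step 5: end pairs in other rounds.* Suppose the error satisfies $|e(x_t)|>\kappa^2\eta$ for some $\eta\ge4/T$. Since $t$ is not a probe, at least $n$ earlier probes with $k_s\ge b_t\ge k$ have $|e(x_s)|>\kappa\eta$.

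Either all of them lie in $S_k$, or one of them is $n$-covered by earlier members of $S_k$. In both cases, at least $n$ members of $S_k$ before $t$ have $|e|>\eta$. Lemma 5(i) gives $n\eta\lesssim\sqrt V+1$. Hence
$$|e(x_t)|\lesssim\frac{\sqrt V+1}{n}+\frac1T\lesssim\frac BT.$$
Summing over rounds completes the proof that $R_T\lesssim B$.

**Other values of $r$.** If $r\omega<T^{-1/2}$, increase the assumed bound $r$ until equality holds. This gives $R_T\lesssim\sqrt T$.

If $r>T^{1/3}$, there is one cell, and we run the same rule with $n=\lceil T^{2/3}\rceil$. There are at most $n\Gamma$ probes. Every other round costs $\lesssim n^{-1/2}$ by Lemma 5, so $R_T\lesssim T^{2/3}$.

### B.3 One feature and unrestricted reversals

Let $p=1$, $F=\max_ku_k$ and $g_k=F-u_k$. These functions extend to $\mathbb R$, where $g_k\ge0$ and $F$ is convex with slopes in $[-1,1]$.

*Step 1: a partition.* Fix $\eta\le1$. Call a dyadic interval $J$ *bad* if $|J|\,F''(3J)>\eta$. Here $3J$ is the open concentric triple of $J$, and $F''$ is a measure of mass at most 2.

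At most $\min\{1/h,6h/\eta\}$ intervals of length $h$ are bad. Repeatedly halving bad intervals therefore partitions $[0,1]$ into $O(\eta^{-1/2})$ pieces. For $z,z'$ in one piece,
$$g_k(z')+g_k(2z-z')-2g_k(z)\le\eta,\quad\text{so}\quad g_k(z')\le2g_k(z)+\eta.\tag{9}$$

*Step 2: the rule.* Let $A_t(\eta)$ be the set of rungs whose gap at $x_t$ is at most $\eta$ under some model in $\mathcal M_t$. Call $\eta$ *safe* if all these rungs have gap at most $2\eta$ under every model in $\mathcal M_t$. Every $\eta\ge1$ is safe.

Let $\eta_t\ge1/T$ be the least power of two such that it and all larger powers of two are safe. Play $\max A_t(8\eta_t)$. The regret of this round is at most $16\eta_t$.

*Step 3: counting.* Suppose $\eta_t=\eta\ge2/T$. Then $\eta/2$ is unsafe, so some rung $b$ has gap at most $\eta/2$ under one model and more than $\eta$ under another. Let $a$ be optimal under the second model. One of the two models has absolute error above $\eta/4$ at $x_t$ on the pair formed by $a$ and $b$.

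Both rungs lie in $A_t(\eta)$, so their true gaps at $x_t$ are at most $2\eta$. By (9), their true gaps are at most $5\eta$ throughout the piece containing $x_t$. Every earlier round $s$ in that piece with $\eta_s=\eta$ therefore observed both.

By Lemma 6, each piece has $\lesssim\eta^{-2}$ such rounds. Summing over powers of two,
$$R_T\lesssim T^{3/5}+\sum_{\eta\ge T^{-2/5}}\eta\cdot\eta^{-1/2}\cdot\eta^{-2}\lesssim T^{3/5}.$$

### B.4 The upper bound in Theorem 1

Appendices B.2 and B.3 give $\widetilde O(\sqrt T+\Phi)$ in every case. If $K\le r_-T$, then (5) gives $\widetilde O(\sqrt T+\sqrt{r_-KT})$, and we use the allocator with the better bound. If $K>r_-T$, then $\Phi\le\max\{\sqrt T,r_-T\}\le\sqrt T+\sqrt{r_-KT}$, so the first bound suffices. ∎

### B.5 Proof of Proposition 2

During epoch $j$, the rounds $2^j\le t<2^{j+1}$, play $\beta_j(x_t)$. Here $\beta_j(x)$ is the highest rung optimal at $x$ under some model in $\mathcal M_{2^j}$. Note that $\beta_{j+1}\le\beta_j$.

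Fix a round $t$ in epoch $j+1$. Given the history before epoch $j$, the $2^j$ queries of that epoch and $x_t$ are exchangeable. Sort them by decreasing $\beta_j$. By Lemma 3, at most $n\Gamma$ of them fail to be $n$-covered by the others whose $\beta_j$ is at least as large. So $x_t$ fails with probability at most $n\Gamma2^{-j}$.

If it does not fail, the covering rounds observed $(k_t^\star,\beta_{j+1}(x_t))$. On the event of Lemma 4, Lemma 5 then bounds the regret of round $t$ by $\widetilde O(n^{-1/2})$. Summing over powers of two $n\le2^j$ gives expected regret $\widetilde O(2^{-j/2})$ in this round. Now sum over $t$. ∎

## C Proofs of the Lower Bounds

The $\sqrt T$ term is the usual two-point bound. Take $c=(0,1/4)$, $q=(1/4,1/2\pm\varepsilon)$ and $Y(k)=\mathbf 1\{U\le q_k\}$ with $U$ uniform. There are no reversals, a wrong choice costs $\varepsilon$, and the divergence per round is $O(\varepsilon^2)$. Let $\varepsilon$ be a small multiple of $T^{-1/2}$ and apply Pinsker's inequality. From now on $r>0$.

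### C.1 Reduction to geometry

Let $M$ be an integer with $1/r_-\le M\le T$, and put
$$H=1+\log M,\qquad\rho(m)=\frac r{2H(m+r_+)},\qquad v(m)=\max\Big\{\rho(m),\frac1{8M}\Big\}.$$

**Lemma 7.** *Let $z_1,\dots,z_M$ be distinct queries. Let $\ell_1,\dots,\ell_M$ be affine, with $\|\ell_i\|\le1/8$ and $\sum_i\|\ell_{i+1}-\ell_i\|\le r_+/8$. Put $\gamma(j,i)=\ell_j(z_j)-\ell_i(z_j)$. Suppose $\varepsilon>0$ satisfies*
$$\gamma(j,i)\,v(|i-j|)\ge r_-\varepsilon|i-j|\ \ (i\ne j),\qquad\varepsilon\le\frac1{64M},\qquad\varepsilon^2\le\frac{r_-M}{300HT}.\tag{10}$$
*Then $R^\star_p(T,2M,r)\ge\varepsilon T/8$. For $r\le1$, the instances have strictly increasing mean accuracy.*

*Proof. Step 1: the ladder.* Let $w=1/(16M)$. Block $i$ consists of rungs $2i-1$ and $2i$. Set
$$c_1=w,\qquad c_{2i}-c_{2i-1}=w,\qquad c_{2i+1}-c_{2i}=w+\|\ell_{i+1}-\ell_i\|/r_+.$$
All costs are at most $1/4$, so $\bar q_k=3/8+c_k+\ell_{\lceil k/2\rceil}$ takes values in $[1/4,3/4]$.

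*Step 2: the traces.* Let $\rho_i(z_j)=\rho(i-j)$ for $j\le i$, and let $\rho_i(x)=0$ at every other $x$. Then $\sum_i\rho_i(x)\le r/2$. Put $v_i=\rho_i+2w(1-\rho_i)$, so that $v_i\ge\max\{\rho_i,2w\}$ and $\varepsilon/v_i\le1/8$.

Fix signs $\sigma\in\{\pm1\}^M$. At query $x$, draw a uniform $U$ and set $Y(k)=\mathbf 1\{U\le\bar q_k\}$. Then modify each coordinate $2i$ using independent randomness:

- With probability $\rho_i$, replace it by a coin of mean $\bar q_{2i}+\sigma_i\varepsilon/v_i$.
- Otherwise, if $|U-\bar q_{2i}|<w$, replace it by a coin of mean $1/2+\sigma_i\varepsilon/v_i$.

A replacement has total probability $v_i$. Hence $q_{2i}=\bar q_{2i}+\sigma_i\varepsilon$ and $q_{2i-1}=\bar q_{2i-1}$, and both are affine. The utilities in block $i$ are $3/8+\ell_i$ and $3/8+\ell_i+\sigma_i\varepsilon$.

*Step 3: reversals.* Changing one coordinate adds at most one reversal.

If $r\le1$, then $\bar q_{k+1}-\bar q_k\ge w>\varepsilon$, so the means increase strictly. A replacement of the second kind has a 0 on its left and a 1, or nothing, on its right, so it adds no reversal. The expected count is at most $r/2$.

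If $r>1$, the threshold vector has $\sum_k\max\{\bar q_k-\bar q_{k+1},0\}\le r/8$ expected reversals. Replacements add at most $\sum_iv_i\le r/2+1/8$. The total is below $r$.

*Step 4: information.* In phase $j=1,\dots,M$, present $z_j$ for $\lfloor T/M\rfloor$ rounds. Fill any remaining rounds with $z_M$ and ignore them. Draw $\sigma$ uniformly, and suppose the average regret is at most $\varepsilon T$; otherwise we are done.

Let $d_i$ be the KL divergence between the histories through phase $i$ under $\sigma$ and under $\sigma$ with sign $i$ flipped, averaged over $\sigma$. Revealing $U$ and the replacement types can only increase divergence. All coin means lie in $[1/8,7/8]$. A round at $z_j$ with $j\le i$ therefore contributes at most
$$v_i\cdot\frac{(2\varepsilon/v_i)^2}{7/64}\le\frac{37\varepsilon^2}{v(i-j)}$$
to $d_i$. It contributes nothing unless it reaches rung $2i$.

Consider a round of phase $j$ that plays in block $j+m$ with $m\ge1$. Since $v$ is nonincreasing, its total contribution to the $d_i$ with $i>j$ is at most
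$$\frac{37\varepsilon^2m}{v(m)}\le\frac{37\varepsilon\,\gamma(j,j+m)}{r_-}.$$
Moreover, $\gamma(j,j+m)$ is at most that round's regret plus $\varepsilon$. Adding the contributions with $i=j$, and using $\rho(0)=r_-/(2H)$,
$$\sum_id_i\le37\varepsilon^2\Big(\frac{2HT}{r_-}+\frac{2T}{r_-}\Big)\le\frac M2.$$

*Step 5: testing.* By Pinsker's and Jensen's inequalities, the corresponding total variation distances average at most $1/2$. Since $v\le r_-$, condition (10) gives $\gamma(j,i)\ge\varepsilon$ for $i\ne j$.

A round of phase $i$ therefore costs at least $\varepsilon$ if it plays $2i$ when $\sigma_i=-1$, or anything else when $\sigma_i=1$. Averaged over phases and signs, this has probability at least $1/4$. The regret is at least $\varepsilon M\lfloor T/M\rfloor/4\ge\varepsilon T/8$. ∎

Both constructions below index the blocks from $0$ and take
$$\ell_i(x)=\alpha\sum_ka_k(2x_kz_{ik}-z_{ik}^2)$$
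for a scale $\alpha>0$ and weights $a_k\ge0$. Then
$$\gamma(j,i)=\alpha\sum_ka_k(z_{ik}-z_{jk})^2,\qquad\|\ell_i\|\le\alpha\sum_ka_k,\qquad\|\ell_i-\ell_j\|\le2\alpha\sum_ka_k|z_{ik}-z_{jk}|.$$

### C.2 The case $r\le1$

Let $M_0=\min\{K/2,(\omega^2T/r^3)^{1/5}\}$. The target is $\sqrt{rM_0T}$, which has the order of $\min\{\sqrt{rKT},\Phi\}$. If $M_0<2^p/r$, the $\sqrt T$ bound suffices.

Otherwise let $g=\lceil1/\omega\rceil\le2/\omega$, and let $M$ be the largest multiple of $g^{p-1}$ not exceeding $M_0$. Then $M\ge M_0/2\ge1/r$. This forces $r^2T\ge1$, and hence $M\le\sqrt T$.

Put $N=M/g^{p-1}$ and write
$$i=y_1+N(y_2+gy_3+\dots+g^{p-2}y_p),$$
with $0\le y_1<N$ and $0\le y_k<g$ for $k\ge2$. Set
$$z_i=(y_1/N,\ y_2/g,\ \dots,\ y_p/g),\qquad a_k=g^{k-p},\qquad\alpha=\frac1{32p}.$$
As $i$ increases, coordinate $k$ travels a total distance of at most $2g^{p-k}$. So $\sum_i\|\ell_{i+1}-\ell_i\|\le4\alpha p=1/8$, and also $\|\ell_i\|\le1/8$.

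Let $m=|i-j|\ge1$ and $\tau=m/M$. Since $i/M=\sum_ka_kz_{ik}$, one of two cases holds.

- $\sum_{k\ge2}a_k|z_{ik}-z_{jk}|\ge\tau/2$. Each nonzero difference is at least $1/g$, so $\gamma\ge\alpha\tau/(2g)$.
- $a_1|z_{i1}-z_{j1}|\ge\tau/2$. Then $\gamma\ge\alpha\tau^2g^{p-1}/4\ge\alpha\tau^2/(4gr)$.

In both cases $\gamma\ge\alpha\tau^2/(4g(\tau+r))$. Also
$$v(m)\ge\max\Big\{\frac r{4Hm},\frac\tau{8m}\Big\}\ge\frac{r+\tau}{16Hm}.$$
Hence $\gamma\,v(m)\ge\alpha m/(64gHM^2)$. The first two conditions of (10) therefore hold whenever $\varepsilon\le\alpha/(64gHrM^2)$.

The choice of $M_0$ gives $\sqrt{rM/T}\le2/(grM^2)$. So
$$\varepsilon=\frac{\alpha}{128H}\sqrt{\frac{rM}{T}}$$
satisfies all of (10), and Lemma 7 gives the target.

Since $R_p^\star$ is nondecreasing in $r$, the case $r=1$ also settles $p=1$ with $r>1$.

### C.3 The case $r>1$, $p\ge2$

Let $M_0=\min\{K/2,(r^2T)^{1/5},T^{1/3}\}$. The target is $\sqrt{M_0T}$, so we may assume $M_0\ge2$. Let $M=2^n$ be the largest power of two not exceeding $M_0$. Decrease $r$ to the largest power $4^h$ not exceeding $\min\{r,M\}$. Then $1\le r\le M$ and $M^5\le16r^2T$.

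We use two coordinates, with $a_1=a_2=1$, and set all other coordinates and weights to zero. Assign binary digit $t\in\{0,\dots,n-1\}$ of $i$ to coordinate 2 if $t$ is odd and $t<2h$, and to coordinate 1 otherwise. Give it the position
$$b(t)=\max\{\lfloor t/2\rfloor,\ t-h\}.$$
Within each coordinate, the positions increase strictly with $t$ and are below $n-h$. With $\beta=2+1/n$, define
$$z_{ik}=\frac{\sqrt r}{2M}\sum_{t\text{ assigned to }k}i_t\,\beta^{b(t)},\qquad\alpha=\frac1{16(n+4)}.$$
For $b\le n$ we have $\sum_{b'<b}\beta^{b'}\le\beta^b\le2\cdot2^b$. Hence $z_{ik}\in[0,1]$.

*Length.* Digit $t$ changes at most $M/2^t$ times. The $\ell_1$ length of the path $(z_i)$ is therefore at most
$$\sqrt r\sum_t2^{b(t)-t}\le\sqrt r\sum_t\big(2^{-t/2}+2^{-h}\big)\le4\sqrt r+n.$$
So $\sum_i\|\ell_{i+1}-\ell_i\|\le r/8$, and also $\|\ell_i\|\le1/8$.

*Separation.* Let $t$ be the highest digit in which $i$ and $j$ differ, and put $b=b(t)$ and $m=|i-j|<2^{t+1}$. In the coordinate of that digit, the two sums differ by at least
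$$\beta^b-\sum_{b'<b}\beta^{b'}\ge\frac{2^b}{n+1}.$$
Also $4^b\ge\max\{m/4,\ m^2/(4r)\}$. Therefore
$$\gamma(j,i)\ge\frac{\alpha m\max\{r,m\}}{16(n+1)^2M^2},\qquad v(m)\ge\frac r{4H\max\{r,m\}}.$$
The first two conditions of (10) hold whenever $\varepsilon\le\alpha r/(64H(n+1)^2M^2)$.

Since $\sqrt{M/T}\le4r/M^2$, the choice
$$\varepsilon=\frac{\alpha}{256H(n+1)^2}\sqrt{\frac MT}$$
satisfies all of (10). Lemma 7 gives the target, which completes the proof of Theorem 1. ∎
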